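# The Optimal Sample Complexity of Agnostic List Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-list regression, a learner outputs $k$ real numbers and is charged the distance from the true label to the nearest one. Pabbaraju and Sarmasarkar showed that the $k$-fat-shattering dimension characterizes agnostic learnability in this model. For a class of dimension $d$ at scale $\gamma$, their learner reaches excess error $O(k\gamma)+\varepsilon$ with $\widetilde O((k^8d+\log(1/\delta))/\varepsilon^2)$ samples. They asked for the right dependence on $k$.

We determine the worst-case sample complexity up to a universal constant. Excess error $\gamma+\varepsilon$ takes
$$\Theta\left(\frac{d}{k\varepsilon^2}+\frac{\log(1/\delta)}{k^2\varepsilon^2}\right)$$
samples, and the coefficient $1$ on $\gamma$ cannot be lowered. We also improve their lower bound for individual classes from $\widetilde\Omega(d/k^k)$ to $\widetilde\Omega(d/k)$.

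## 1 Introduction

A list learner answers each query with $k$ candidates and is judged by the best of them. This relaxation makes some unlearnable classes learnable, and its effect on classification is now well understood. Charikar and Pabbaraju [CP23] characterized list learnability, and Hanneke, Meng, Moran and Shaeiri [HMMS26] improved the dependence on $k$. Pabbaraju [Pab26] then determined the realizable sample complexity and, up to logarithmic factors, the agnostic one.

Pabbaraju and Sarmasarkar [PS24] studied the real-valued problem, with labels in $[0,1]$ and absolute loss. They proved that a class is agnostically $k$-list learnable exactly when its $k$-fat-shattering dimension is finite at every scale. If this dimension is $d$ at scale $\gamma$, their learner has excess error
$$O(k\gamma)+\widetilde O\left(\sqrt{\frac{k^8d+\log(1/\delta)}{n}}\right)$$
from $n$ samples. They also showed that excess error $\gamma/(8(k+1))$ needs $\widetilde\Omega(d/k^k)$ samples, and left the true dependence on $k$ open. To our knowledge, these are still the best bounds for the problem.

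For single predictions, both the scale and the rate have been sharpened. Long [Lon01] obtained learnability at the optimal scale. Aiyer et al. [AMMSW26] obtained uniform convergence at its optimal scale, and Alon, Hanneke, Moran and Waknine [AHMW26] removed the logarithmic factors from that result. Zou [Zou26] found the optimal agnostic rate for partial binary classes, to which regression is closely tied by thresholding. Our interest is in $k\ge2$, where a learnable class need not satisfy uniform convergence.

### 1.1 Overview of Results

Our main result settles the dependence on all five parameters at once.

**Theorem 1** (Informal, Optimal Agnostic List Regression, see Theorems 6, 13). *Every class of $k$-fat-shattering dimension at most $d\ge1$ at scale $\gamma$ has a $k$-list learner with excess error*
$$\gamma+O\left(\frac1k\sqrt{\frac{kd+\log(1/\delta)}{n}}\right).$$
*For $d\ge3$, the resulting sample complexity is optimal up to a universal constant, for every $k$ and all $\gamma,\varepsilon$ below a constant multiple of $1/k$.*

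Compared with [PS24], the scale term drops from $O(k\gamma)$ to $\gamma$, the factor $k^8$ in the sample complexity becomes $1/k$, and the hidden logarithms disappear. Some restriction on $\gamma$ and $\varepsilon$ is necessary in the lower bound, since a fixed grid of $k$ points has error at most $1/(2k)$.

Our second result applies to each class separately.

**Theorem 2** (Informal, Lower Bound for Every Class, see Theorem 16). *Every class of $k$-fat-shattering dimension $d$ at scale $\gamma$ needs $\widetilde\Omega(d/k)$ samples for excess error $\gamma/(8(k+1))$.*

The learner of [PS24] uses boosting and sample compression. We instead use minimax duality, as in [AABR09], to reduce learning to predicting a random label sequence whose law is known. The best list is then a $k$-median of the conditional law of the next label. We bound its cost by giving the predictor hints about the best hypothesis, and then measuring what the hints were worth.

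Three facts make this bound tight. First, a Lagrangian form of the $k$-median cost is $O(1/k)$-Lipschitz in Hellinger distance, so information is worth less to a longer list. Second, only $2^{O(k)}$ threshold vectors are needed for accuracy $1/k^2$, whereas a uniform grid at that accuracy has $k^{\Theta(k)}$ of them. Third, a hinted predictor either beats the best hypothesis or has nearly the same loss on most rounds. This lets us chain hints of increasing precision, although the class itself may have no small cover.

Several ingredients have precedents. Counting shattered sets together with their thresholds goes back to [ABCH97] and is extended to lists in [PS24]. Such a count serves as a potential for sequential prediction in [AHHM21], and a potential based on random thinning appears in [Pab26]. Chaining with mutual information appears in [AAV18], and convexity of the $k$-median cost on a line is classical [DHR82]. Our passage to high probability adapts the suffix averaging of [ACSZ23] and its agnostic form [DKY25]. Our hard distributions hide random labels on a large domain, as in [Pab26], where a factor $k$ likewise multiplies the list Natarajan dimension. We prove all the versions that we need.

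## 2 Preliminaries and Notation

A hypothesis class is a nonempty set $\mathcal H\subseteq[0,1]^{\mathcal X}$. A list $L$ is a nonempty finite sequence in $[0,1]$. Its length is $|L|$, and its loss on $y$ is $\ell_L(y)=\min_j|L_j-y|$. The midpoints of $m$ equal subintervals of $[0,1]$ form the *$m$-grid*, whose loss is at most $1/(2m)$.

Logarithms are natural, $u_+=\max(u,0)$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We assume measurability of all maps, which is automatic for countable $\mathcal X$.

For finite measures $\nu,\nu'$ on a finite set, let $\nu(f)=\int f\,d\nu$ and $\mathsf H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. For probability measures, $\mathsf H^2\le\mathrm{KL}$. Since $\nu'-\nu=2\sqrt\nu(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$, Cauchy–Schwarz gives
$$\nu'(f)-\nu(f)\le2\sqrt{\nu(f^2)}\,\mathsf H(\nu,\nu')+\mathsf H^2(\nu,\nu')\qquad\text{whenever }|f|\le1.\tag{1}$$

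### 2.1 PAC Learnability and $k$-Fat-Shattering

For a distribution $\mathcal D$ on $\mathcal X\times[0,1]$ and a list hypothesis $g:\mathcal X\to[0,1]^k$, let
$$\mathrm{err}_{\mathcal D}(g)=\mathbb E\,\ell_{g(x)}(y),\qquad \mathrm{OPT}_{\mathcal D}=\inf_{h\in\mathcal H}\mathbb E|h(x)-y|.$$

**Definition 3** (Excess error). A $k$-list learner has *excess error $E$ with confidence $1-\delta$ from $n$ samples* if, for every $\mathcal D$, its output $g$ on $S\sim\mathcal D^n$ satisfies $\mathrm{err}_{\mathcal D}(g)\le\mathrm{OPT}_{\mathcal D}+E$ with probability at least $1-\delta$ over $S$ and the learner's coins.

A *$k$-threshold* is a tuple $\tau_1<\dots<\tau_k$ in $[0,1]$. With $\tau_0=-\infty$ and $\tau_{k+1}=\infty$, its *buckets* at scale $\gamma>0$ are $[\tau_j+\gamma,\tau_{j+1}-\gamma]$, for $j=0,\dots,k$.

**Definition 4** ($(\gamma,k)$-fat-shattering dimension [PS24]). A class *shatters* $(x_1,\dots,x_d)$ with $k$-thresholds $\tau^1,\dots,\tau^d$ if, for every $b\in\{0,\dots,k\}^d$, it has a member $h$ with $h(x_i)$ in bucket $b_i$ of $\tau^i$ for all $i$. The largest length of a sequence shattered by $\mathcal H$ is denoted $\mathbb D_{\gamma,k}(\mathcal H)$.

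The spacing condition $\tau_{j+1}\ge\tau_j+2\gamma$ of [PS24] holds automatically, because the buckets must be nonempty.

### 2.2 Fractional Lists

A *fractional list* is a measure $\mu$ on $[0,1]$ of finite mass $M\ge1$. Its loss is
$$\ell_\mu(y)=\int_0^\infty\big(1-\mu[y-u,y+u]\big)_+\,du.$$
This is convex in $\mu$, and equals $\ell_L(y)$ when $\mu$ is the counting measure of $L$. Systematic sampling [Mad49] rounds fractional lists at no cost.

**Lemma 5** (Rounding). *There is a random list $L$ with $|L|\le\lceil M\rceil$ and $\mathbb E|L|=M$ that meets each closed interval $I$ with probability $\min(1,\mu(I))$. In particular, $\mathbb E\,\ell_L(y)=\ell_\mu(y)$.*

*Proof.* For $p\in(0,M]$, let $z(p)=\min\{u:\mu[0,u]\ge p\}$. Draw $U$ uniformly from $(0,1]$, and list $z(U+i)$ for all integers $i\ge0$ with $U+i\le M$. The set $z^{-1}(I)$ is an interval of length $\mu(I)$, which gives the claim. ∎

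## 3 Upper Bound for Agnostic List Regression

**Theorem 6** (Upper bound). *Let $k,d\ge1$ be integers, let $\gamma,\delta\in(0,1)$, and suppose that $\mathbb D_{\gamma,k}(\mathcal H)\le d$. For every $n$, some $k$-list learner has excess error*
$$\gamma+O\left(\frac1k\sqrt{\frac{kd+\log(2/\delta)}{n}}\right)$$
*with confidence $1-\delta$ from $n$ samples. Thus $O\big(\frac{kd+\log(2/\delta)}{k^2\varepsilon^2}\big)$ samples suffice for excess error $\gamma+\varepsilon$.*

The proof has five parts. Sections 3.1 and 3.2 establish two facts about lists on a line. Section 3.3 constructs the hints, and Section 3.4 uses them to bound the error of sequential prediction. Section 3.5 returns to PAC learning. Until the last step, labels lie in an arbitrary finite set $\mathcal Y\subset[0,1]$, and no bound depends on $|\mathcal Y|$.

### 3.1 Putting a Price on List Entries

For a finite measure $\nu$ on $\mathcal Y$ and a price $\lambda\ge0$, define
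$$Q_m(\nu)=\min_{|L|=m}\nu(\ell_L),\qquad F_\lambda(\nu)=\min_{m\ge1}\big\{Q_m(\nu)+\lambda(m-k)\big\}.$$
By Lemma 5, every fractional list $\mu$ of mass $M$ satisfies
$$F_\lambda(\nu)\le\nu(\ell_\mu)+\lambda(M-k).\tag{2}$$

**Lemma 7** (Stability of the list cost).

(a) *If $\nu$ is a probability measure and $\lambda=Q_k(\nu)-Q_{k+1}(\nu)$, then $0\le\lambda\le2/k^2$ and $Q_k(\nu)=F_\lambda(\nu)$.*

(b) *If $\nu$ is a probability measure, then $F_\lambda(\nu)\le\frac32\sqrt\lambda$ for every $\lambda\ge0$.*

(c) *For all finite measures $\nu,\nu'$, we have $|F_\lambda(\nu)-F_\lambda(\nu')|\le\sqrt{8\lambda}\,\mathsf H(\nu,\nu')$.*

*Proof.* (a) Average the counting measures of optimal lists of lengths $m-1$ and $m+1$, and round. This shows that $2Q_m\le Q_{m-1}+Q_{m+1}$, so $Q_m+\lambda m$ is minimized at $m=k$. For $m=\lceil k/2\rceil$, convexity and the $m$-grid give $(k+1-m)\lambda\le Q_m\le1/(2m)$. Hence $\lambda\le2/k^2$.

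(b) For $\lambda>0$, use the $\lceil\lambda^{-1/2}\rceil$-grid. For $\lambda=0$, list all of $\mathcal Y$.

(c) Let $L$ attain $F_\lambda(\nu)$. Adding an entry $c$ cannot improve $L$, so
$$\int(\ell_L(y)-|y-c|)_+\,d\nu(y)\le\lambda\qquad\text{for all }c\in[0,1].$$
Integrate over $c$. For each $y$, the segment from $y$ to its nearest entry of $L$ contributes $\ell_L(y)^2/2$. Therefore $\nu(\ell_L^2)\le2\lambda$, and (1) gives
$$F_\lambda(\nu')\le F_\lambda(\nu)+\sqrt{8\lambda}\,\mathsf H(\nu,\nu')+\mathsf H^2(\nu,\nu').$$
Apply this along $N$ equal steps of the segment from $\sqrt\nu$ to $\sqrt{\nu'}$. The quadratic terms sum to $\mathsf H^2(\nu,\nu')/N$, which vanishes as $N\to\infty$. ∎

### 3.2 Construction of a Small Set of $k$-Thresholds

We allow a threshold to have a few very precise coordinates, as long as most are coarse. Fix an accuracy $\alpha\in(0,1/k^2]$ and put $r=k\alpha/2$. The *level* of a real number is the least integer $l\ge0$ for which it lies in $r2^{-l}\mathbb Z$, or $\infty$ if there is none. The level of a tuple is the sum of the levels of its coordinates. Let $\mathcal T_\alpha$ be the set of $k$-thresholds of level at most $k$.

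**Lemma 8** (Few thresholds suffice). *We have $|\mathcal T_\alpha|\le(90/(k^2\alpha))^k$. For every finite nonempty family $\mathcal I$ of closed subintervals of $[0,1]$, one of the following holds.*

(a) *For some $\tau\in\mathcal T_\alpha$, every bucket of $\tau$ contains a member of $\mathcal I$.*

(b) *Some fractional list $\mu$ of mass $M\le k$ satisfies*
$$\ell_\mu(y)\le\max_{z\in I}|z-y|+\gamma+\alpha(k+1-M)\qquad\text{for all }y\in[0,1],\ I\in\mathcal I.$$

The proof is in Appendix A.1. In (b), any error beyond $\gamma+\alpha$ comes with unused list entries, for which (2) gives credit.

### 3.3 Construction of the Hints

Here and in Section 3.4, $\mathcal H$ is finite and the points $x_1,\dots,x_n$ are fixed. The labels $Y=(Y_1,\dots,Y_n)\in\mathcal Y^n$ have an arbitrary joint law, and the comparator $h^\star\in\mathcal H$ is a function of all of $Y$. Let $\nu_t$ be the law of $Y_t$ given $Y_{<t}$. Fix $\theta>0$ and put
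$$\psi(u)=\frac{u}{1+\theta u},\qquad\rho_t=\psi(|h^\star(x_t)-Y_t|),\qquad\gamma'=\gamma+\frac{4\theta}{k^2}.$$
Since $\psi(u)\le u$, using $\psi$ favors the comparator. It will give us the optimal dependence on $\delta$.

Some rounds are designated *active*, and whether round $t$ is active is determined by $Y_{<t}$. We write $\mathbb S[Z_t]=\mathbb E\sum_{t\text{ active}}Z_t$.

A hint process has three parameters: an accuracy $\alpha$, a rate $\eta>0$ and a weight $\omega>0$. A *pattern* $W$ is a subset of $[n]$ with a threshold from $\mathcal T_\alpha$ attached to each element. Its weight is $\omega^{|W|}$. A class shatters $W$ if it shatters the corresponding points with these thresholds. The empty pattern is shattered by exactly the nonempty classes.

The process maintains classes $\mathcal H=\mathcal H_0\supseteq\mathcal H_1\supseteq\cdots$. Let $s_t$ be the total weight of the patterns within $\{t+1,\dots,n\}$ that $\mathcal H_t$ shatters. In an inactive round, $\mathcal H_t=\mathcal H_{t-1}$. An active round produces a hint $(W_t,R_t)$ as follows.

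1. Let $R_t$ be $\rho_t$ plus an independent exponential variable of rate $\eta$.
2. Let $\mathcal H_t=\{h\in\mathcal H_{t-1}:\psi(|h(x_t)-Y_t|)\le R_t\}$.
3. Draw $W_t$ from the patterns counted by $s_t$, in proportion to their weights.

The comparator is never removed, so $s_0\ge\dots\ge s_n=1$. Shattered patterns have at most $d$ elements, so
$$s_0\le\sum_{i\le d}\frac{(n\omega|\mathcal T_\alpha|)^i}{i!}\le e^d\max\left(1,\frac{n\omega|\mathcal T_\alpha|}{d}\right)^d.\tag{3}$$

Now fix $t$, and let $W$ be a pattern within $\{t+1,\dots,n\}$ shattered by $\mathcal H_{t-1}$. Define
$$u_W(y)=\min\big\{u\ge0:\{h\in\mathcal H_{t-1}:|h(x_t)-y|\le u\}\text{ shatters }W\big\},\qquad f_W=\psi\circ u_W.$$
Let $\zeta_W=1$ if $\mathcal H_{t-1}$ shatters some extension of $W$ by the element $t$, and $\zeta_W=0$ otherwise. The next lemma says that a pattern with $\zeta_W=0$ is nearly as good as a list with loss $f_W+\gamma$.

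**Lemma 9** (Patterns yield lists). *For every probability measure $\nu$ on $\mathcal Y$ and every $\lambda\in[\alpha,2/k^2]$,*
$$F_\lambda(\nu)\le\nu(f_W)+\gamma'+\alpha+\tfrac32\sqrt\lambda\,\zeta_W.$$

*Proof.* If $\zeta_W=1$, use Lemma 7(b). Otherwise, apply Lemma 8 to the intervals $I$ with endpoints in $\{h(x_t):h\in\mathcal H\}$ for which $\{h\in\mathcal H_{t-1}:h(x_t)\in I\}$ shatters $W$. Alternative (a) would extend $W$, so (b) holds. For each $y$, one of these intervals lies inside $[y-u_W(y),y+u_W(y)]$. Since $\lambda\ge\alpha$ and $M\le k$, (2) gives
$$F_\lambda(\tilde\nu)\le\tilde\nu(u_W)+\gamma+\alpha$$
for every measure $\tilde\nu$ of mass at most $1$.

Take $\tilde\nu=\nu/(1+\theta u_W)^2$. By Lemma 7(c) and the AM–GM inequality,
$$F_\lambda(\nu)\le F_\lambda(\tilde\nu)+2\lambda\theta+\mathsf H^2(\nu,\tilde\nu)/\theta.$$
Finally, $2\lambda\theta\le4\theta/k^2$ and
$$\tilde\nu(u_W)+\frac{\mathsf H^2(\nu,\tilde\nu)}{\theta}=\nu\left(\frac{u_W+\theta u_W^2}{(1+\theta u_W)^2}\right)=\nu(f_W).\qquad∎$$

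We run several hint processes, indexed by $j=0,\dots,J$, independently given $Y$ and with the same active rounds. Process $j$ has parameters $(\alpha_j,\eta_j,\omega_j)$, and $K_j$ denotes an upper bound on its $\log s_0$. Write $f_t^j$ and $\zeta_t^j$ for its $f_{W_t}$ and $\zeta_{W_t}$.

Let $V_t^j$ consist of all hints of processes $0,\dots,j$ from rounds before $t$, together with their patterns $W_t$ if $t$ is active. Then $(Y_{<t},V_t^j)$ determines the functions $f_t^0,\dots,f_t^j$. Put
$$\sigma_j=\mathbb S[\rho_t-f_t^j(Y_t)],\qquad I_j=\sum_{t=1}^nI(Y_t;V_t^j\mid Y_{<t}).$$
Thus $\sigma_j$ is the advantage of process $j$ over the comparator. The hints can carry much information only if this advantage is large.

**Lemma 10** (Accuracy and information of hints). *For every $j$:*

(a) $\ \eta_j\,\mathbb S[(f_t^j(Y_t)-\rho_t)_+]+\log(1+\omega_j)\,\mathbb S[\zeta_t^j]\le K_j$.

(b) $\ I_j\le\sum_{l\le j}(K_l+\eta_l\sigma_l)$.

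*Proof.* Consider one process and an active round $t$. Given $Y$ and the earlier hints, $(W_t,R_t)$ has density
$$p_t(W,R)=\frac{\omega^{|W|}}{s_t}\,\eta e^{-\eta(R-\rho_t)}\,\mathbf 1\big[R\ge\max(\rho_t,f_W(Y_t))\big].$$
Here $W$ ranges over the patterns within $\{t+1,\dots,n\}$ shattered by $\mathcal H_{t-1}$, and $s_t$ depends on $R$. On the same patterns, define
$$\pi_t(W)=\frac{\omega^{|W|}(1+\omega)^{\zeta_W}}{s_{t-1}}.$$
These numbers sum to at most $1$, since $s_{t-1}$ counts both $W$ and its shattered extensions. They depend only on $Y_{<t}$ and the earlier hints.

For any function $a(W)\le\max(\rho_t,f_W(Y_t))$, consider the subprobability density
$$q_t(W,R)=\pi_t(W)\,\eta e^{-\eta(R-a(W))}\,\mathbf 1[R\ge a(W)].$$
At the realized hint,
$$\log\frac{p_t}{q_t}=\log\frac{s_{t-1}}{s_t}-\zeta_{W_t}\log(1+\omega)+\eta(\rho_t-a(W_t)).\tag{4}$$
Over the active rounds, the first terms on the right sum to at most $\log s_0$.

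For (a), choose $a(W)=\max(\rho_t,f_W(Y_t))$. The left side of (4) has nonnegative conditional expectation by Jensen's inequality. Summing proves the claim.

For (b), choose $a(W)=f_W(Y_t)$ in each process $l\le j$. The labels and hints have joint density
$$P=\prod_t\nu_t(Y_t)\prod_{t\text{ active}}\prod_{l\le j}p_t^l.$$
Let $\nu_t^j$ be the law of $Y_t$ given $(Y_{<t},V_t^j)$, and define
$$\widetilde P=\prod_t\nu_t^j(Y_t)\prod_{t\text{ active}}\prod_{l\le j}q_t^l.$$
This is a subprobability density, because it describes a sequential experiment. In each round, the patterns are drawn from the $\pi_t^l$, then $Y_t$ from $\nu_t^j$, and then each $R_t^l$ as $f_t^l(Y_t)$ plus an exponential variable. Inactive rounds draw only $Y_t$, and the experiment stops at histories impossible under $P$. By (4),
$$0\le\mathbb E\log(P/\widetilde P)\le-I_j+\sum_{l\le j}(K_l+\eta_l\sigma_l).\qquad∎$$

### 3.4 Bounding the Sequential Error

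**Proposition 11** (Sequential prediction). *In the setting of Section 3.3,*
$$\mathbb E\sum_{t=1}^n\big(Q_k(\nu_t)-\rho_t-\gamma'\big)\le O\big(\sqrt{nd/k}\big).$$

*Proof.* Let $\lambda_t=Q_k(\nu_t)-Q_{k+1}(\nu_t)\le2/k^2$. If $\lambda_t=0$, then $Q_k(\nu_t)=0$ by Lemma 7, so we may discard that round. We group the other rounds by price.

Fix an integer $i\ge0$ and put
$$\lambda=2^{-i}/k^2,\qquad K=C_1dk(i+1),$$
where $C_1$ is a large universal constant. Call round $t$ active if $\lambda<\lambda_t\le2\lambda$. We will show that
$$\mathrm{Reg}:=\mathbb S[Q_k(\nu_t)-\rho_t-\gamma']\le O\big(\sqrt{n\lambda K}\big).\tag{5}$$
This suffices, because $\sum_i\sqrt{2^{-i}(i+1)}$ converges. If $n\le K$, then (5) follows from Lemma 7(a) and (b). Assume that $n>K$.

*Parameters.* We use
$$\alpha_j=4^{-j}\lambda,\qquad K_j=2^jK,\qquad\omega_j=\eta_j\sqrt\lambda.$$
The rates and the number of processes depend on the size of $n\lambda$.

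- **Case 1:** $n\lambda\le400K$. Let $J=0$ and $\eta_0=\sqrt{K/(n\lambda)}$.
- **Case 2:** $n\lambda>400K$. Let $\eta_j=K_j/(n\alpha_j)=8^jK/(n\lambda)$, and let $J$ be the largest index with $\eta_J\le1/400$.

In both cases, $\omega_j\le1$ and $n\omega_j\le20\cdot8^jK/\sqrt\lambda$. By (3) and Lemma 8, process $j$ has
$$\log s_0\le d\Big(1+k\log(90\cdot2^i4^j)+\log\big(20\cdot8^jC_1k^2(i+1)2^{i/2}\big)\Big).$$
This is $O(dk(i+j+1))+d\log C_1$, which is at most $K_j$ once $C_1$ is large enough. So Lemma 10 applies.

*A bound from each process.* By Lemma 7(a) and (c), the inequality $\mathsf H^2\le\mathrm{KL}$, and Cauchy–Schwarz,
$$\mathbb S[Q_k(\nu_t)]\le\mathbb S[F_{\lambda_t}(\nu_t^0)]+4\sqrt{n\lambda I_0}.$$
Apply Lemma 9 to the measure $\nu_t^0$ and the pattern of process $j$. Since $\log(1+\omega_j)\ge\omega_j\log2$, Lemma 10(a) gives $\frac32\sqrt{2\lambda}\,\mathbb S[\zeta_t^j]\le4K_j/\eta_j$. Hence, for every $j\le J$,
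$$\mathrm{Reg}\le4\sqrt{n\lambda I_0}+\Gamma_j-\sigma_j+n\alpha_j+\frac{4K_j}{\eta_j},\qquad\Gamma_j:=\mathbb S[\nu_t^0(f_t^j)-f_t^j(Y_t)].\tag{6}$$
Note that $\Gamma_0=0$, by the definition of $\nu_t^0$.

*Case 1.* Lemma 10(b) gives $-\sigma_0\le(K-I_0)/\eta_0$. Also, $4\sqrt{n\lambda I_0}\le I_0/\eta_0+4n\lambda\eta_0$. So (6) yields
$$\mathrm{Reg}\le4n\lambda\eta_0+5K/\eta_0+n\lambda\le29\sqrt{n\lambda K}.$$

*Case 2.* Now $K_j/\eta_j=n\alpha_j$. Put
$$\sigma=6n\alpha_J+\max_{j\le J}(\sigma_j-5n\alpha_j),\qquad B_j=\sigma+7n\alpha_j.$$
Lemma 10(a) gives $\sigma_J\ge-n\alpha_J$, so $\sigma\ge0$. Also, $\sigma_j\le\sigma+5n\alpha_j$ for all $j$. Another use of Lemma 10(a) gives
$$\mathbb S\big[|f_t^j(Y_t)-\rho_t|\big]=\sigma_j+2\,\mathbb S[(f_t^j(Y_t)-\rho_t)_+]\le B_j.\tag{7}$$
Moreover, $K_j+\eta_j\sigma_j\le\eta_jB_j$. Since $B_{j-1}\le4B_j$ and $\eta_{j-1}=\eta_j/8$, Lemma 10(b) gives
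$$I_j\le2\eta_jB_j.\tag{8}$$

For $j\ge1$, let $v_t=f_t^j-f_t^{j-1}$. This function is determined by $(Y_{<t},V_t^j)$ and satisfies $|v_t|\le1$. By (7),
$$\mathbb S[\nu_t^j(v_t^2)]\le\mathbb S\big[|v_t(Y_t)|\big]\le B_j+B_{j-1}\le5B_j.$$
The chain rule for mutual information gives $\mathbb S[\mathsf H^2(\nu_t^j,\nu_t^0)]\le I_j-I_0\le I_j$. By (1), Cauchy–Schwarz and (8),
$$\Gamma_j-\Gamma_{j-1}=\mathbb S[\nu_t^0(v_t)-\nu_t^j(v_t)]\le2\sqrt{5B_jI_j}+I_j\le9\sqrt{\eta_j}\,B_j.$$
Since $n\lambda\le B_0$, (8) also gives $4\sqrt{n\lambda I_0}\le9\sqrt{\eta_0}\,B_0$.

Use (6) at an index attaining the maximum in the definition of $\sigma$. We obtain
$$\mathrm{Reg}\le9\sum_{j\le J}\sqrt{\eta_j}\,(\sigma+7n\alpha_j)-\sigma+6n\alpha_J.$$
The total coefficient of $\sigma$ is negative, because $9\sum_j\sqrt{\eta_j}\le18\sqrt{\eta_J}<1$. Next, $\sqrt{\eta_j}\,n\alpha_j=2^{-j/2}\sqrt{n\lambda K}$, which sums to $O(\sqrt{n\lambda K})$. Finally, $\eta_J>1/3200$, so the same identity gives $n\alpha_J=O(\sqrt{n\lambda K})$. This proves (5). ∎

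### 3.5 Bounding the Generalization Error

Minimax duality removes the assumption that the law of the labels is known. From here on, $\mathcal H$ may be infinite.

**Corollary 12** (Leave-one-out prediction). *There is a randomized rule that maps a multiset $T$ of examples and a point $x$ to a $k$-list $L(T,x)$, such that every $S\in(\mathcal X\times\mathcal Y)^n$ satisfies*
$$\frac1n\sum_{i=1}^n\mathbb E\,\ell_{L(S_{-i},x_i)}(y_i)\le\inf_{h\in\mathcal H}\frac1n\sum_{i=1}^n\psi(|h(x_i)-y_i|)+\gamma'+O\left(\sqrt{\frac d{kn}}\right).$$
*Here $S_{-i}$ is $S$ without its $i$th example.*

*Proof.* Fix an ordered sequence $x_1,\dots,x_n$. For each $y\in\mathcal Y^n$, choose $h^\star_y\in\mathcal H$ that minimizes $\sum_t\psi(|h(x_t)-y_t|)$ to within $\sqrt{nd/k}$. These choices form a finite class of dimension at most $d$.

Consider the following finite zero-sum game. One player chooses $y\in\mathcal Y^n$. The other chooses maps $y_{<t}\mapsto L_t\in\mathcal Y^k$ and pays
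$$\sum_t\big(\ell_{L_t}(y_t)-\psi(|h_y^\star(x_t)-y_t|)\big).$$
Against a fixed law of $y$, the best response has conditional loss $Q_k(\nu_t)$ in round $t$. Indeed, each entry of an optimal list can be moved to a median in $\mathcal Y$ of the labels it serves. By Proposition 11 and the minimax theorem, one randomized strategy has expected payment at most $n\gamma'+O(\sqrt{nd/k})$ for every $y$. Fix such a strategy for each ordered sequence.

Given $T$ and $x$, put the examples and $x$ in a uniformly random order. Run the strategy for that order until it reaches $x$, and return its list. Averaging the guarantee over all orders of $S$ proves the corollary. ∎

It remains to produce a single list hypothesis that is good with high probability. A direct use of Hoeffding's inequality would cost $\log(1/\delta)/\varepsilon^2$ samples, which is too many by a factor of $k^2$. We therefore mix a little Lebesgue measure into each list, which controls the range and second moment of its loss. We then average over training sets of different sizes and select one hypothesis by validation. Appendix A.2 gives the details and completes the proof of Theorem 6.

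## 4 Lower Bounds for Agnostic List Regression

### 4.1 A Matching Lower Bound

**Theorem 13** (Theorem 6 is tight). *Let $k\ge1$, $d\ge3$ and $0<\gamma\le1/(18k)$. There is a class $\mathcal H$ on a countable domain, with $\mathbb D_{\gamma,k}(\mathcal H)\le d$, that has the following property. For all $0<\varepsilon\le1/(1000k)$ and $0<\delta\le1/16$, any $k$-list learner with excess error $\gamma+\varepsilon$ and confidence $1-\delta$ needs*
$$\Omega\left(\frac{kd+\log(1/\delta)}{k^2\varepsilon^2}\right)$$
*samples.*

Letting $\varepsilon\to0$ shows that no finite sample guarantees excess error $\gamma$ for this class. So the scale in Theorem 6 is also optimal.

The construction stores $\Omega(k)$ bits in a class of dimension at most $3$. Let $\Delta=1/(18k)$, and cut $[0,1]$ into $k$ blocks of length $18\Delta$. Within a block, measure positions from its center in units of $\Delta$. We use three kinds of block.

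| Block | Labels | List entries |
|---|---|---|
| anchor | $\pm2$ | $0$ |
| switch | $\pm2$ | either $-1$ or $+1$ |
| split | $\pm1,\pm3$ | either $0$ (*closed*) or both of $\pm2$ (*open*) |

We define a $k$-list $L_b$ for each $b\in\{\pm1\}^m$, and sign functions $s_1,\dots,s_m$ on the labels.

- **If $k\le4$,** let $m=1$. Use one switch, with entry $b_1$, and $k-1$ anchors. Let $s_1(\pm2)=\pm1$ on the switch.
- **If $k\ge5$,** let $m=\lfloor k/5\rfloor$. From left to right, use $m$ copies of the sequence (split, anchor, split, anchor), followed by $k-5m$ anchors. Leave the other blocks empty. In copy $j$, exactly one split block is open: the first if $b_j=1$, and the second otherwise. Let $s_j$ be $+1$ on the first split block of copy $j$ and $-1$ on the second.

Each $s_j$ is zero elsewhere. The set $\mathcal Y$ of all labels has size at most $3k$, and $m\ge k/9$. Every label is at distance at least $\Delta\ge\gamma$ from every $L_b$.

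Let $q=\lfloor d/3\rfloor$ and $\mathcal X=[q]\times\mathbb N$. The class $\mathcal H$ consists of all $h:\mathcal X\to[0,1]$ such that, for each $i\in[q]$, some $b$ satisfies
$$\ell_{L_b}(h(i,z))<\gamma\qquad\text{for all }z\in\mathbb N.$$

**Claim 14** (Small dimension). $\mathbb D_{\gamma,k}(\mathcal H)\le3q\le d$.

For $0<\eta\le1/2$, define the label distribution
$$\nu_b(y)=\frac{1+\eta\sum_jb_js_j(y)}{|\mathcal Y|}.$$
A list that competes with $L_b$ under $\nu_b$ must be correlated with $b$.

**Claim 15** (Good lists reveal the bits). *Each $k$-list $L$ has a vector $a(L)\in[-24,24]^m$ such that, for all $b$,*
$$\nu_b(\ell_L)-\nu_b(\ell_{L_b})\ge\frac{\eta\Delta}{|\mathcal Y|}\big(2m-\langle b,a(L)\rangle\big).$$

With $\eta=\Theta(k\varepsilon)$, a successful learner must correlate with $qm=\Omega(kd)$ bits, while each sample carries $O(k^2\varepsilon^2)$ nats of information. Appendix B proves both claims and Theorem 13.

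### 4.2 A Lower Bound for Every Class

The factor $k^k$ in [PS24] arises from passing through higher-order packing numbers. Counting the learner's possible outputs avoids it.

**Theorem 16** (Lower bound for every class). *Suppose that $\mathbb D_{\gamma,k}(\mathcal H)\ge d\ge1$. Any $k$-list learner with excess error $\gamma/(8(k+1))$ and confidence $1/2$ from $n$ samples has*
$$n\ge\frac{d/(6(k+1))-\log2}{\log(1+8(k+1)/\gamma)}.$$

*Proof.* Put $\alpha=\gamma/(8(k+1))$. Let $x_1,\dots,x_d$ be shattered with thresholds $\tau^i$ and witnesses $h_b$. Draw $b$ uniformly from $\{0,\dots,k\}^d$, and let $\mathcal D_b$ be uniform on the examples $(x_i,\alpha\lfloor h_b(x_i)/\alpha\rfloor)$. Then $\mathrm{OPT}_{\mathcal D_b}\le\alpha$, so a successful output $g$ satisfies
$$\frac1d\sum_i\ell_{g(x_i)}(h_b(x_i))\le3\alpha.\tag{9}$$

Fix any $g$. For each $i$, the list $g(x_i)$ misses some open interval $(\tau^i_{j_i},\tau^i_{j_i+1})$. If $b_i=j_i$, then the $i$th term in (9) is at least $\gamma$. The number of such $i$ is binomial with mean $d/(k+1)$, and (9) requires it to be at most $3/8$ of this mean. By the Chernoff bound, this has probability at most $e^{-d/(6(k+1))}$.

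The sampled indices and the learner's coins are independent of $b$. Once they are fixed, the learner has at most $(1+1/\alpha)^n$ possible outputs. A union bound gives $\frac12\le(1+1/\alpha)^ne^{-d/(6(k+1))}$. ∎

## 5 Conclusion

Theorems 6 and 13 determine the worst-case sample complexity of agnostic list regression in terms of the $k$-fat-shattering dimension. This answers the question of [PS24] about the list size in the agnostic setting. For a fixed dimension, longer lists reduce the sample complexity: by a factor of $k$ in the dimension term and $k^2$ in the confidence term.

For an individual class, Theorems 6 and 16 involve the dimension at scales of order $\varepsilon$ and $k\varepsilon$, respectively. It would be interesting to find a parameter that closes this gap class by class. The optimal dependence on $k$ in the realizable characterization of [PS24] is also not addressed here.

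## A Proofs from Section 3

### A.1 Proof of Lemma 8

*Counting.* A member of $\mathcal T_\alpha$ is specified by three choices. The levels of its coordinates can be chosen in $\binom{2k}k\le4^k$ ways. The nondecreasing sequence $\lfloor\tau_j/r\rfloor$ can be chosen in at most $\binom{\lfloor1/r\rfloor+k}k\le(2e/(rk))^k$ ways. Given these, there are at most $2^k$ choices of positions. The product is $(32e/(k^2\alpha))^k\le(90/(k^2\alpha))^k$.

*Valid tuples.* Let $\mathcal J$ consist of the members of $\mathcal I$, each enlarged by $\gamma$ on both sides. A tuple of $m\ge0$ increasing cuts divides $\mathbb R$ into $m+1$ closed cells. Call it *valid* if it has finite level and each cell contains a member of $\mathcal J$. Valid cuts lie in $[0,1]$ and are at least $2\gamma$ apart.

Let $c(m)$ be the least level of a valid tuple of $m$ cuts, or $\infty$ if there is none. Then $c(0)=0$, and deleting a cut shows that $c$ is nondecreasing. If $c(k)\le k$, alternative (a) holds. Assume that $c(k)>k$.

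*Convexity.* Take valid tuples with $m-1$ and $m+1$ cuts, and add the endpoints $\pm\infty$ to each. Merge them into one sorted sequence, keeping repetitions. Among any three consecutive entries, two come from the same tuple and therefore enclose a member of $\mathcal J$. So the entries in odd positions and those in even positions form two valid tuples of $m$ cuts. Hence $2c(m)\le c(m-1)+c(m+1)$.

*The mass.* Put $\kappa=0$ if $c(k)=\infty$, and $\kappa=1/(c(k)-c(k-1))$ otherwise. The denominator is positive by convexity. Define the *value* of a valid tuple as its number of cells minus $\kappa$ times its level. Let $M\ge1$ be the largest value.

If $c(k)=\infty$, then $M\le k$. Otherwise, convexity shows that the maximum is attained both with $k-1$ cuts and with $k$ cuts, so
$$M=k-\kappa c(k-1)=k+1-\kappa c(k).$$
In both cases,
$$M\le k\qquad\text{and}\qquad\kappa\le(k+1-M)/k.\tag{10}$$

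*The measure.* Let $\mathcal J_u$ consist of the members of $\mathcal J$ contained in $(-\infty,u]$. Let $G(u)$ be the largest value of a tuple that is valid for $\mathcal J_u$, with $G(u)=0$ if $\mathcal J_u$ is empty. Then $G$ is a nondecreasing, right-continuous step function from $0$ to $M$. Let $\mu$ be the measure with $\mu(-\infty,u]=G(u)$.

Fix $[p,p']\in\mathcal J$ and a point $z\le p$ of level at most $l$. If $\mathcal J_z$ is nonempty, append $z$ to an optimal tuple for $\mathcal J_z$. The result is valid for $\mathcal J_{p'}$, so
$$G(p')\ge G(z)+1-\kappa l.$$
This also holds if $\mathcal J_z$ is empty, since $G(p')\ge1$.

For $u>0$, let $l(u)$ be the number of integers $i\ge0$ with $u<r2^{-i}$. The interval $[p-u,p]$ contains a point of level at most $l(u)$. Therefore, by (10),
$$\int_0^\infty(1-\mu[p-u,p'])_+\,du\le\kappa\int_0^\infty l(u)\,du=2\kappa r\le\alpha(k+1-M).$$
If $[p,p']$ is the enlargement of $I$ and $w=\max_{z\in I}|z-y|+\gamma$, then $[y-w-u,y+w+u]\supseteq[p-u,p']$. It follows that $\ell_\mu(y)\le w+\alpha(k+1-M)$. Finally, move any mass outside $[0,1]$ to the nearest endpoint. This does not increase the loss at any $y\in[0,1]$, so (b) holds. ∎

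### A.2 Proof of Theorem 6

Let $N=\lfloor n/3\rfloor$. If $N<10^4\log(2/\delta)$, the $k$-grid already satisfies the theorem. Otherwise, put
$$\theta=k\sqrt{\frac{\log(2/\delta)}N}\le\frac k{100},\qquad a=\frac1{\theta N},\qquad\delta'=\frac\delta5.$$
It suffices to obtain excess error
$$\gamma+O\left(\sqrt{\frac d{kN}}+\frac\theta{k^2}+a\log\frac1{\delta'}\right).\tag{11}$$
Rounding labels down to multiples of $a$ changes every error by at most $a$. We may therefore assume that the labels lie in a finite set $\mathcal Y$. Write $\phi_c(u)=u+c\theta u^2$ and $\mathrm{err}_c(g)=\mathbb E_{\mathcal D}\,\phi_c(\ell_{g(x)}(y))$.

**Step 1: Controlling the second moment.** Let $\beta=100\theta/k\le1$. Given a $k$-list $L$, take $1-\beta$ times its counting measure plus $\beta k$ times Lebesgue measure on $[0,1]$. This has mass $k$, and Lemma 5 rounds it to a $k$-list $L'$. For $y,u\in[0,1]$,
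$$\Pr[\ell_{L'}(y)>u]\le(1-100\theta u)_+.$$
If also $u\ge\ell_L(y)$, this probability is at most $\beta(1-ku)_+$. So $\theta\ell_{L'}(y)\le1/100$ almost surely. Integrating the tail bounds against $\phi_4'(u)=1+8\theta u$ gives
$$\mathbb E\,\phi_4(\ell_{L'}(y))\le\ell_L(y)+\beta/k=\ell_L(y)+100\theta/k^2.\tag{12}$$

Apply this modification to the rule of Corollary 12. Denote the resulting list hypothesis by $g_{T,\xi}$, where $T$ is the training multiset. The seed $\xi$ contains all the randomness and is shared by all test points.

**Step 2: Concentration.** For $0\le\theta u\le1/100$ and $c\in\{0,1,2,3\}$, second-order Taylor bounds give
$$e^{-\theta\phi_{c+1}(u)}\le1-\theta\phi_c(u),\qquad e^{\theta\phi_c(u)}\le1+\theta\phi_{c+1}(u).$$
Consider $N$ adapted variables $X_t$ with $0\le\theta X_t\le1/100$, and let $\mathbb E_t$ denote expectation given the past. Apply Markov's inequality to the corresponding exponential supermartingales. Each of the following then holds with probability at least $1-p$:
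$$\frac1N\sum_t\mathbb E_t\phi_c(X_t)\le\frac1N\sum_t\phi_{c+1}(X_t)+a\log\frac1p,\tag{13}$$
$$\frac1N\sum_t\phi_c(X_t)\le\frac1N\sum_t\mathbb E_t\phi_{c+1}(X_t)+a\log\frac1p.\tag{14}$$

**Step 3: A good mixture.** Let $Z_i=(x_i,y_i)$ be the examples. For $N<t\le2N$, draw an independent seed $\xi_t$, and let $X_t$ be the loss of $g_{Z_{<t},\xi_t}$ on $Z_t$. Given the examples, let $\Pi$ be the law of $g_{Z_{<t},\xi}$ for a uniform such $t$ and a fresh seed $\xi$. Put $\bar e=\mathbb E_{g\sim\Pi}\,\mathrm{err}_2(g)$. By (13), with probability at least $1-\delta'$,
$$\bar e\le\frac1N\sum_t\phi_3(X_t)+a\log\frac1{\delta'}.$$

Now reverse time. Reveal the multiset $\{Z_1,\dots,Z_{2N}\}$, and then reveal $(Z_t,\xi_t)$ for $t=2N,\dots,N+1$. The variables $X_t$ are adapted to this order, and each $Z_t$ is conditionally uniform in the remaining multiset.

Fix $h\in\mathcal H$ with $\mathbb E|h(x)-y|\le\mathrm{OPT}_{\mathcal D}+a$, and let $\psi_i=\psi(|h(x_i)-y_i|)$. By (12), Corollary 12 and (14), with probability at least $1-\delta'$,
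$$\frac1N\sum_t\phi_3(X_t)\le\frac1N\sum_{t=N+1}^{2N}\frac1t\sum_{i\le t}\psi_i+\gamma+\frac{104\theta}{k^2}+O\left(\sqrt{\frac d{kN}}\right)+a\log\frac1{\delta'}.$$

The first term on the right is $\sum_iw_i\psi_i$, for fixed weights $0\le w_i\le1/N$ that sum to $1$. Since $e^{\theta\psi(u)}\le1+\theta u$, independence and Jensen's inequality give
$$\mathbb E\,e^{\theta N\sum_iw_i\psi_i}\le\prod_i\big(\mathbb E\,e^{\theta\psi_i}\big)^{Nw_i}\le e^{\theta N(\mathrm{OPT}_{\mathcal D}+a)}.$$
So this term is at most $\mathrm{OPT}_{\mathcal D}+a+a\log(1/\delta')$ with probability at least $1-\delta'$. Altogether, $\bar e-\mathrm{OPT}_{\mathcal D}$ is bounded by (11) with probability at least $1-3\delta'$.

**Step 4: Selecting one hypothesis.** Condition on the first $2N$ examples, and draw $g_1,g_2,\dots$ independently from $\Pi$. Let $\widehat{\mathrm{err}}_1$ be the empirical version of $\mathrm{err}_1$ on the next $N$ examples. Output a hypothesis $\hat g=g_j$ that minimizes
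$$\widehat{\mathrm{err}}_1(g_j)+2a\log j.$$
The penalty tends to infinity, so only finitely many candidates need to be examined. Apply (13) with $c=0$ and (14) with $c=1$ to each $g_j$, using $p=\delta'/(4j^2)$. With probability at least $1-\delta'$,
$$\mathrm{err}_{\mathcal D}(\hat g)\le\min_j\big\{\mathrm{err}_2(g_j)+4a\log j\big\}+2a\log(4/\delta').\tag{15}$$

For $g\sim\Pi$, the variable $A=1+(\bar e-\mathrm{err}_2(g))/(4a)$ has mean $1$. Hence $\sum_{i\ge0}\Pr[A\ge i]\ge1$. Since $\sum_{i\ge0}e^{-i}/2<1$, some integer $i\ge0$ has $\Pr[A\ge i]\ge e^{-i}/2$. With probability at least $1-\delta'$, some $j\le3e^i\log(1/\delta')$ therefore satisfies
$$\mathrm{err}_2(g_j)\le\bar e+4a-4ai.$$
For this $j$, the expression in braces in (15) is at most $\bar e+4a+4a\log(3\log(1/\delta'))$. A union bound over the five failure events proves (11). ∎

## B Proofs from Section 4

### B.1 Proof of Claim 14

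It suffices to show that no four points with the same first coordinate are shattered. Suppose that they are. At each point, call the $k+1$ open intervals $(\tau_j,\tau_{j+1})$ its *cells*. If a value in a bucket is at distance less than $\gamma$ from a list entry, then that entry lies in the corresponding cell. So for every choice of one cell per point, some $L_b$ meets all the chosen cells.

If $k\le4$, there are only two lists. Choose a cell missed by the first list at one point, and a cell missed by the second list at another. This is a contradiction.

Let $k\ge5$. There are $k-3m$ anchor entries, so each point has at least $3m+1$ cells containing none of them. Each such cell contains a possible entry of a split block. That block is unique, because anchors separate the split blocks. Let $n_{x,j}\le6$ count these cells of point $x$ that belong to copy $j$. We make two observations.

- If $n_{x,j}\ge3$, then two of these cells belong to the same split block. One of them is met only when that block is open, so choosing it forces the value of $b_j$.
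- If $n_{x',j}\ge4$, then for each value of $b_j$, one of these cells is missed. This is because $L_b$ has only three entries in the two split blocks.

So these two conditions cannot hold for distinct points $x,x'$. For each $j$, either all four counts are at most $3$, or one is at most $6$ and the others are at most $2$. In both cases, $\sum_xn_{x,j}\le12$. Summing over $j$ gives $4(3m+1)\le12m$, a contradiction. ∎

### B.2 Proof of Claim 15

Let $\bar\ell_L=\min(\ell_L/\Delta,6)$. Entries outside a block are at least $6$ units from its labels, so they do not affect $\bar\ell_L$ there.

Suppose that $L$ has $p$ entries in a block. For an anchor or switch, the sum of $\bar\ell_L$ over its labels is at least $12,4,0$ when $p=0$, $p=1$, $p\ge2$, respectively. For a split block, it is at least $24,8,4,0$ when $p=0$, $p=1$, $p=2$, $p\ge3$. To check these values for $p\ge1$, move the entries into the convex hull of the block's labels, where the truncation has no effect.

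The two sums are thus at least $8-4p$ and $12-4p$, respectively. The list $L_b$ attains equality in every nonempty block and uses all $k$ entries. Hence
$$\sum_{y\in\mathcal Y}\bar\ell_L(y)\ge\sum_{y\in\mathcal Y}\bar\ell_{L_b}(y).$$

Define $a_j(L)=-\sum_ys_j(y)\bar\ell_L(y)\in[-24,24]$. Then $b_ja_j(L_b)$ equals $2$ if $k\le4$, and $4$ if $k\ge5$. The claim follows from
$$\nu_b(\ell_L)\ge\frac\Delta{|\mathcal Y|}\Big(\sum_y\bar\ell_L(y)-\eta\langle b,a(L)\rangle\Big),$$
which is an equality for $L=L_b$. ∎

### B.3 Proof of Theorem 13

Fix a learner that meets the guarantee from $n$ samples. Put $\eta=500k\varepsilon\le1/2$ and $M=qm\ge kd/45$, and let $N$ be a large integer.

For $B=(b^1,\dots,b^q)\in\{\pm1\}^M$, let $P_B$ draw $(i,z)$ uniformly from $[q]\times[N]$ and then draw a label from $\nu_{b^i}$. Let $P_0$ use uniform labels on $\mathcal Y$ instead. Define $g_B(i,z)=L_{b^i}$. From the learner's output $g$, form $\hat a\in[-24,24]^M$ by averaging $a(g(i,z))$ over $z\in[N]$, for each $i$. Let $E_B$ be the event $\langle B,\hat a\rangle\ge M$.

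*The learner correlates with $B$.* Draw a table of independent labels $y(i,z)\sim\nu_{b^i}$, and let $\mathcal D$ be uniform on the resulting $qN$ examples. A member of $\mathcal H$ may move from the nearest entry of $L_{b^i}$ toward each label by any distance below $\gamma$. Hence
$$\mathrm{OPT}_{\mathcal D}\le\mathrm{err}_{\mathcal D}(g_B)-\gamma.$$
With probability at least $1-\delta$, the learner therefore achieves $\mathrm{err}_{\mathcal D}(g)\le\mathrm{err}_{\mathcal D}(g_B)+\varepsilon$.

Given the sample and the coins, the labels of unsampled points are still independent with their original laws. By Chebyshev's inequality, $\mathrm{err}_{\mathcal D}(g)-\mathrm{err}_{P_B}(g)\to0$ in probability as $N\to\infty$. The same holds for $g_B$. On the other hand, if $E_B$ fails, Claim 15 gives
$$\mathrm{err}_{P_B}(g)-\mathrm{err}_{P_B}(g_B)\ge\frac{\eta\Delta m}{|\mathcal Y|}\ge\frac{500}{486}\,\varepsilon.$$

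A point is sampled twice with probability at most $n^2/N$. So, averaged over the table, the law of the sample is within $n^2/N$ of $P_B^n$ in total variation. For large $N$, we conclude that
$$P_B^n(E_B)\ge1-2\delta\qquad\text{for every }B,\tag{16}$$
where probabilities include the learner's coins.

*Correlation requires samples.* Let $B$ be uniform. Under $P_0^n$, the vector $\hat a$ is independent of $B$. Symmetry and Hoeffding's inequality give
$$p:=\mathbb E_B\,P_0^n(E_B)\le\min\big(\tfrac12,\,e^{-M/1152}\big).$$
Bounding relative entropy by the $\chi^2$-divergence gives $\mathrm{KL}(P_B\|P_0)\le\eta^2$ and $\mathrm{KL}(P_0\|P_B)\le2\eta^2$. Write $\mathrm{kl}$ for binary relative entropy. By (16) and data processing,
$$n\eta^2\ge\mathrm{kl}\big(\tfrac78\,\|\,p\big)\ge\max\left\{\mathrm{kl}\big(\tfrac78\,\|\,\tfrac12\big),\ \frac78\cdot\frac M{1152}-\log2\right\}=\Omega(M).$$

Finally, some $B$ has $P_0^n(E_B)\le1/2$. For this $B$, data processing and $\delta\le1/16$ give
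$$2n\eta^2\ge\mathrm{kl}\big(\tfrac12\,\|\,1-2\delta\big)\ge\frac12\log\frac1{8\delta}\ge\frac18\log\frac1\delta.$$
Adding the two bounds and substituting $\eta=500k\varepsilon$ proves the theorem. ∎
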